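# Exactly Optimal Vector Compressed Sensing With a Single Denoiser Begins in Dimension Five

Claude

*Autonomous unpublished manuscript*

**Abstract.** SteinSense reconstructs sparse collections of $B$-dimensional vectors with the same denoiser at every sparsity $\epsilon$, and becomes optimal as $B\to\infty$. Can one denoiser be *exactly* minimax at several sparsity levels when $B$ is finite? We show that it can if and only if $B\ge5$. For $B\le4$, each sparsity has its own minimax denoiser. For $B\ge5$, one denoiser is minimax for all $\epsilon$ above a critical value $\epsilon_B$. On that range, the best worst-case phase transition of Approximate Message Passing is the straight line $\epsilon+(1-\epsilon)\rho_B$. Both $\epsilon_B$ and $\rho_B$ equal
$$(2/e)^{B/2}\exp\Big(-(1+o(1))\sqrt{\tfrac38B\log B}\Big).$$
The optimal curve is therefore exponentially close to the oracle diagonal, while that of SteinSense stays at distance of order $1/B$.

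## 1 Introduction

Spectrometers, hyperspectral cameras and multiplexed assays return a vector at every location, and often most of these vectors vanish in a suitable basis. Vector Compressed Sensing uses this to save measurements. One stacks $N$ vectors as the rows of $X\in\mathbb R^{N\times B}$ and records
$$Y=AX,\qquad A\in\mathbb R^{n\times N}.$$
If a fraction $\epsilon$ of the rows is nonzero, an oracle that knows the support needs undersampling ratio $\delta=n/N=\epsilon$. This is the diagonal of the phase diagram.

Dey and Donoho (2025) approach the diagonal with SteinSense, an Approximate Message Passing (AMP) algorithm built on the James Stein denoiser
$$\eta_{\rm JS}(y)=\Big(1-\frac{B-2}{\|y\|^2}\Big)_+y.$$
This denoiser does not depend on $\epsilon$. One expects to pay for that convenience at finite $B$, since sparser signals should call for stronger shrinkage.

In dimensions one to four the expectation is correct. From dimension five onward it fails: beyond a critical sparsity, the minimax denoiser stops changing. The critical sparsity is exponentially small in $B$. At $B=50$, one denoiser is exactly optimal whenever at least $0.08\%$ of the rows are allowed to be nonzero.

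## 2 Related works and our contributions

Let $y=\theta+z$ with $z\sim\mathcal N_B(0,I_B)$. For a denoiser $\eta:\mathbb R^B\to\mathbb R^B$, write
$$r(\theta,\eta)=\mathbb E\|\eta(\theta+z)-\theta\|^2,\qquad \bar r(\eta)=\sup_\theta r(\theta,\eta).$$
Always $\bar r(\eta)\ge B$, and we call $\eta$ *classically minimax* if equality holds. Let $\mathcal F(\epsilon,B)$ be the class of distributions with mass at least $1-\epsilon$ at the origin. The worst coordinate-wise risk over this class, and its optimal value, are
$$M(\epsilon,B\mid\eta)=\frac{(1-\epsilon)\,r(0,\eta)+\epsilon\,\bar r(\eta)}B,\qquad M_{\rm MM}(\epsilon,B)=\inf_\eta M(\epsilon,B\mid\eta).$$

Donoho, Johnstone and Montanari (2013) identified such risks with phase transitions of AMP and proposed James Stein for block sparse signals. Dey and Donoho carried this to the model $Y=AX$. The James Stein curve is
$$M(\epsilon,B\mid\eta_{\rm JS})=\epsilon+(1-\epsilon)\tfrac2B\,\mathbb P(\chi^2_B>B-2).$$
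These works give $\epsilon\le M_{\rm MM}\le\epsilon+2/B$. Taeb, Maleki, Studer and Baraniuk (2013) and Dey and Donoho also found the behavior of $M_{\rm MM}$ as $\epsilon\to0$. Three questions remain.

1. Can one denoiser attain $M_{\rm MM}$ at two different sparsities?
2. If so, over what range?
3. How far from the diagonal is $M_{\rm MM}$?

The minimization defining $M_{\rm MM}$ is a restricted Bayes problem in the sense of Hodges and Lehmann (1952). For $B=1$ it was studied by Bickel (1983) and Johnstone (1994). Bickel and Collins (1983) showed that its least favorable distribution is discrete, allowing for possible mass at infinity.

The closest multivariate work is Berger (1982); see also Marazzi (1985). Berger replaces the constraint on the risk by a pointwise constraint on Stein's unbiased estimate of the risk. That surrogate problem has an explicit solution, which exhibits the shrinkage constant $2(B-2)$. We treat the constraint on the risk itself.

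Dimension five is familiar from Strawderman (1971, 1972) as the first dimension in which *some* proper Bayes rule is classically minimax. Further examples come from superharmonicity conditions on the marginal density (Fourdrinier, Strawderman and Wells, 1998; Bhagwat, Strawderman and George, 2026). Question 1 turns out to ask whether the *best* classically minimax rule is proper Bayes. That rule is defined only implicitly, so these constructions do not decide the matter. Our main tool is an identity for the risk of a Bayes rule weighted by $\|\theta\|^2$ (Lemma 3.6).

Section 3 answers the first question and Section 4 the other two. Section 5 gives the consequences for Compressed Sensing.

**Remarks on notation.** The standard Gaussian density on $\mathbb R^B$ is $\phi$, and $Q$ always denotes a $\chi^2_B$ variable. The point mass at $x$ is $\delta_x$, and $|\nu|$ is the total mass of a measure $\nu$. We write $\mathbb E[W;\Omega]=\mathbb E[W1_\Omega]$. Denoisers that agree almost everywhere are identified.

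## 3 One Denoiser for Many Sparsity Levels

Define
$$\rho_B=\inf\{r(0,\eta)/B:\ \bar r(\eta)=B\}.$$

**Theorem 3.1.** *For every $B\ge1$ and $\epsilon\in(0,1)$, a unique denoiser $\eta_\epsilon$ attains $M_{\rm MM}(\epsilon,B)$. It is smooth, Lipschitz and orthogonally equivariant.*

1. *If $B\le4$, the $\eta_\epsilon$ are pairwise distinct and $M_{\rm MM}(\cdot,B)$ is strictly concave.*
2. *If $B\ge5$, a unique denoiser $\eta^*_B$ attains $\rho_B$, and there is $\epsilon_B\in(0,1)$ such that*
$$\eta_\epsilon=\eta_B^*,\qquad M_{\rm MM}(\epsilon,B)=\epsilon+(1-\epsilon)\rho_B\qquad\text{for all }\epsilon\in[\epsilon_B,1).$$
*On $(0,\epsilon_B]$ the $\eta_\epsilon$ are pairwise distinct and $M_{\rm MM}(\cdot,B)$ is strictly concave.*
3. *For $B\ge5$, $\eta_B^*$ is the posterior mean under a probability distribution with mass $1-\epsilon_B$ at the origin. The remaining mass lies on a sequence of concentric spheres with radii tending to infinity.*
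4. *The class $\mathcal F(\epsilon,B)$ fails to contain a least favorable distribution exactly when $B\ge5$ and $\epsilon>\epsilon_B$.*

**Remark 3.2.** For each zero row, an adversary can make use of only $\epsilon_B/(1-\epsilon_B)$ nonzero rows of finite size. Any further rows are best sent to infinity, where they do not affect the Bayes rule. This is why the denoiser stops changing.

The phenomenon persists when $\delta_0$ is replaced by any probability distribution $\pi_0$ with $s^2=\int\|\theta\|^2d\pi_0<\infty$. Let $\Gamma_\epsilon$ be the class of all mixtures $(1-\epsilon)\pi_0+\epsilon G$, with $G$ an arbitrary distribution.

**Theorem 3.3.** *If $B\ge5$, a unique classically minimax rule minimizes $\int r(\theta,\eta)\,d\pi_0$. It is proper Bayes. It is also the unique minimax rule over $\Gamma_\epsilon$ for every $\epsilon<1$ satisfying*
$$(B-4)\epsilon>5\sqrt{(B+3)(1-\epsilon)}+(1-\epsilon)s^2.\tag{1}$$
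*If $B\le4$ and $\epsilon\in(0,1)$, the minimax rule over $\Gamma_\epsilon$ is not classically minimax.*

Both theorems follow from five lemmas. We first recall two standard formulas. For a finite nonzero measure $\pi$, put
$$f=\phi*\pi,\qquad g=\nabla\log f,\qquad \eta_\pi(y)=y+g(y),\qquad \mathcal I(\pi)=\int\|g\|^2f>0 .$$
The rule $\eta_\pi$ determines $\pi$ up to a constant factor. Under the prior $\pi/|\pi|$ we have $g(y)=-\mathbb E[z\mid y]$. Pythagoras then gives the identity of Brown (1971): for every $\eta$,
$$\int\big(r(\theta,\eta)-B\big)\,d\pi=-\mathcal I(\pi)+\int\|\eta-\eta_\pi\|^2f.\tag{2}$$
In particular $\mathcal I$ is subadditive. For Lipschitz $h$, the formula of Stein (1981) reads
$$r(\theta,\mathrm{id}+h)-B=\mathbb E\big[(\|h\|^2+2\operatorname{div}h)(\theta+z)\big].\tag{3}$$

The first lemma is the usual saddle point argument, with room for mass to escape.

**Lemma 3.4.** *Let $m=\epsilon/(1-\epsilon)$. The minimum of $\mathcal I(\pi_0+\nu)$ over measures with $|\nu|\le m$ is attained. For any minimizer $\nu$, set $\pi=\pi_0+\nu$ and $\lambda=\bar r(\eta_\pi)-B$. Then $0\le\lambda<\infty$ and*
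$$r(\theta,\eta_\pi)=B+\lambda\quad\nu\text{-a.e.},\qquad \lambda\,(m-|\nu|)=0.\tag{4}$$
*The rule $\eta_\pi$ is the unique minimax rule over $\Gamma_\epsilon$, with worst risk $B-(1-\epsilon)\mathcal I(\pi)$.*

*If $\lambda=0$, then $\eta_\pi$ is the unique minimax rule over $\Gamma_{\epsilon'}$ whenever $\epsilon'/(1-\epsilon')\ge|\nu|$. It is then also the unique classically minimax rule minimizing $\int r\,d\pi_0$.*

*Proof.* The measures of mass at most $m$ form a vaguely sequentially compact set. Under vague convergence $f$ and $\nabla f$ converge pointwise, and $f\ge\phi*\pi_0>0$. Fatou's lemma therefore gives a minimizer.

Fix $x\in\mathbb R^B$ and put $\pi'=\pi_0+m\delta_x$ and $\pi_t=(1-t)\pi+t\pi'$ for $0<t<1$. By minimality and (2),
$$-\mathcal I(\pi)\ge-\mathcal I(\pi_t)\ge-(1-t)\mathcal I(\pi)+t\int\big(r(\theta,\eta_{\pi_t})-B\big)d\pi'.$$
So the last integral is at most $-\mathcal I(\pi)=\int(r(\theta,\eta_\pi)-B)\,d\pi$. As $t\to0$, $\eta_{\pi_t}\to\eta_\pi$ pointwise. Apply Fatou's lemma, cancel the finite $\pi_0$ terms, and take the supremum over $x$. This gives
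$$m\lambda\le\int\big(r(\theta,\eta_\pi)-B\big)d\nu\le|\nu|\lambda\le m\lambda .$$
The integral is finite, and (4) follows.

For any $m'\ge|\nu|$ and any $\eta$, (2) gives
$$\int r(\theta,\eta)\,d\pi_0+m'(\bar r(\eta)-B)\ \ge\ B-\mathcal I(\pi)+\int\|\eta-\eta_\pi\|^2f .$$
Equality holds at $\eta=\eta_\pi$ when $\lambda(m'-|\nu|)=0$. If $m'=\epsilon'/(1-\epsilon')$, the worst risk of $\eta$ over $\Gamma_{\epsilon'}$ is $\epsilon'B$ plus $1-\epsilon'$ times the left side. All remaining claims follow. ∎

It remains to decide whether $\lambda$ can vanish. We need a regularity statement, whose first part goes back to Brown (1971).

**Lemma 3.5.** *If $\bar r(\eta_\pi)<\infty$, then $g$ and each of its derivatives are bounded.*

*Proof.* The Jacobian of $\eta_\pi$ is a posterior covariance matrix, so $\langle\eta_\pi(x+z)-\eta_\pi(x),z\rangle\ge0$. Hence
$$\langle g(x),z\rangle_+\le\|\eta_\pi(x+z)-x\|\,\|z\|.$$
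Taking expectations gives $\|g(x)\|\le c:=\sqrt{2\pi B\,\bar r(\eta_\pi)}$. Consequently
$$\mathbb E[e^{-\langle h,z\rangle}\mid y]=e^{\|h\|^2/2}f(y+h)/f(y)\le e^{\|h\|^2/2+c\|h\|}.$$
Every conditional moment of $z$ is thus bounded in $y$, and so is every ratio $\partial^\alpha f/f$. The derivatives of $g$ are polynomials in these ratios. ∎

For a probability prior $\mu$, define three functions of $y$:
$$V=\|g\|^2+\operatorname{div}g=\mathbb E[\|z\|^2\mid y]-B,\qquad D=2V-\|g\|^2,\qquad U=-\langle y,g\rangle-B .$$
If $\bar r(\eta_\mu)<\infty$, then (3) gives $r(\theta,\eta_\mu)-B=\mathbb E[D\mid\theta]$. The dimension enters through the next identity.

**Lemma 3.6.** *Let $\theta\sim\mu$ with $\mathbb E\|\theta\|^2<\infty$ and $\bar r(\eta_\mu)<\infty$. Write $r(\theta)=r(\theta,\eta_\mu)$. Then*
$$\mathbb E\big[\|\theta\|^2(r(\theta)-B)\big]+(B-4)\,\mathbb E\,r(\theta)=\mathbb E[VD]+B^2-\mathbb E\big[\|y\|^2\|g\|^2\big]\le\mathbb E[VD-U^2].$$

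*Proof.* Let $F$ be a smooth vector field such that $F$ and $\operatorname{div}F$ grow at most quadratically. Then $fF$ and $\operatorname{div}(fF)$ are integrable, so
$$\mathbb E[\operatorname{div}F+\langle F,g\rangle]=0.\tag{5}$$
The choices $F=g$, $F=y$ and $F=\|y\|^2g$ give
$$\mathbb EV=0,\qquad\mathbb EU=0,\qquad\mathbb E[\|y\|^2V]=2B.$$
Next take the Rellich–Pohozaev field $F=2\langle y,g\rangle g-\|g\|^2y$. Since the Jacobian of $g$ is symmetric,
$$\operatorname{div}F=2\langle y,g\rangle\operatorname{div}g-(B-2)\|g\|^2,\qquad\langle F,g\rangle=\langle y,g\rangle\|g\|^2 .$$
With $\mathcal I=\mathcal I(\mu)$, we have obtained
$$\mathbb ED=-\mathcal I,\qquad\mathbb E[\langle y,g\rangle D]=(B-2)\mathcal I,\qquad\mathbb E[\|y\|^2D]=4B-\mathbb E[\|y\|^2\|g\|^2].$$
Now $\mathbb E[\|\theta\|^2\mid y]=\|y\|^2+2\langle y,g\rangle+B+V$. Therefore
$$\mathbb E[\|\theta\|^2(r(\theta)-B)]=\mathbb E[\|\theta\|^2D]=4B-\mathbb E[\|y\|^2\|g\|^2]+(B-4)\mathcal I+\mathbb E[VD].$$
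Adding $(B-4)\mathbb E\,r(\theta)=(B-4)(B-\mathcal I)$ proves the identity. The inequality holds because $\mathbb E[\|y\|^2\|g\|^2]\ge\mathbb E(U+B)^2=\mathbb EU^2+B^2$. ∎

**Lemma 3.7.** *In Lemma 3.4, suppose $B\ge5$ and $\lambda>0$. Then $\mu=(1-\epsilon)\pi$ is a probability distribution, and under it*
$$B(B-4)\epsilon-B(1-\epsilon)s^2\le\mathbb E[VD-U^2]\le5B\sqrt{(B+3)(1-\epsilon)}.\tag{6}$$

*Proof.* By (4), $|\nu|=m$, so $\mu$ has mass one.

*The second moment is finite.* Let $\psi(x)=\min(\|x\|,L)$ and $a_L=\mathbb E\psi(\theta)^2$. Formula (5) holds for the bounded Lipschitz field $\psi^2g$ without any moment assumption. It gives
$$\mathbb E[\psi(y)^2D]=-\mathbb E\big[\psi^2\|g\|^2+4\psi\langle\nabla\psi,g\rangle\big]\le4 .$$
Also $D$ is bounded, and $|\psi(y)^2-\psi(\theta)^2|\le\|z\|(2\psi(\theta)+\|z\|)$. Together with (4), this yields
$$\lambda a_L-(B+\lambda)s^2\le\mathbb E[\psi(\theta)^2D]\le C(1+\sqrt{a_L}),$$
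with $C$ independent of $L$. Hence $\mathbb E\|\theta\|^2<\infty$.

*The lower bound.* By (4),
$$\mathbb E[\|\theta\|^2(r(\theta)-B)]\ge-B(1-\epsilon)s^2,\qquad \mathbb E\,r(\theta)\ge\epsilon B.$$
Now apply Lemma 3.6.

*The upper bound.* Put $W=\nabla\Delta f/f=-\mathbb E[(\|z\|^2-B-2)z\mid y]$, so that $\nabla V=W-Vg$. Formula (5) with $F=Vg$ gives $\mathbb EV^2=-\mathbb E\langle g,\nabla V\rangle$. Hence
$$\mathbb E[VD]=\mathbb E\langle g,\,Vg-2W\rangle .$$
By conditional Jensen and the moments of $\chi^2_B$,
$$\mathbb E\|W\|^2\le2B(B+2),\qquad\mathbb EV^4\le12B(B+4),\qquad\mathbb E\|g\|^4\le B(B+2).$$
The $L^2$ norm of $Vg-2W$ is thus at most $(12^{1/4}+2\sqrt2)\sqrt{B(B+3)}\le5\sqrt{B(B+3)}$. Finally $\mathbb E\|g\|^2=B-\mathbb E\,r(\theta)\le B(1-\epsilon)$, and Cauchy–Schwarz finishes the proof. ∎

The last lemma is classical (Brown, 1971; Strawderman, 1972). We include a short proof.

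**Lemma 3.8.** *If $B\le4$ and $\pi$ is finite, then $\bar r(\eta_\pi)>B$.*

*Proof.* Suppose not, and let $v=\exp(\frac12\phi*\log f)$. By Lemma 3.5, Jensen's inequality and (3),
$$4\Delta v/v=\|\phi*g\|^2+2\,\phi*\operatorname{div}g\le r(\cdot,\eta_\pi)-B\le0.$$
A positive superharmonic function is constant if $B\le2$. If $B\ge3$, it is at least $c\|\theta\|^{2-B}$ outside the unit ball, for some $c>0$. So $v\notin L^2$ for $B\le4$. But $v^2\le\phi*f$ by Jensen, and $\phi*f$ is integrable. ∎

*Proof of Theorem 3.3.* If $B\ge5$ and (1) holds, as it does for $\epsilon$ near $1$, Lemma 3.7 forces $\lambda=0$. If $B\le4$, Lemma 3.8 forces $\lambda>0$. Apply Lemma 3.4. ∎

*Proof of Theorem 3.1.* Apply Lemma 3.4 with $\pi_0=\delta_0$, and write $\nu_\epsilon,\lambda_\epsilon,\eta_\epsilon$ for the resulting objects. The measure $\nu_\epsilon$ has no atom at $0$. Otherwise (4) would give $r\ge B$ almost everywhere under $\pi$, contradicting (2). So $\pi(\{0\})=1$, and $\eta_\epsilon$ determines $\nu_\epsilon$. The minimizer $\nu_\epsilon$ is therefore unique, and hence orthogonally invariant. Lemma 3.5 gives the stated regularity.

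On any interval where $|\nu_\epsilon|=\epsilon/(1-\epsilon)$, the denoisers are distinct and $(1-\epsilon)(\delta_0+\nu_\epsilon)$ is least favorable. Moreover $M_{\rm MM}$ is strictly concave there. Indeed, it is a minimum of affine functions. If it were affine on a subinterval, the minimizer at an interior point would be a minimizer throughout that subinterval. For $B\le4$, Lemma 3.8 and (4) put all of $(0,1)$ in this case.

Let $B\ge5$. By Lemma 3.7 some $\epsilon'$ has $\lambda_{\epsilon'}=0$. Put
$$\nu^*=\nu_{\epsilon'},\qquad\eta_B^*=\eta_{\epsilon'},\qquad\epsilon_B=\frac{|\nu^*|}{1+|\nu^*|}.$$
Here $\nu^*\ne0$, since the zero denoiser has unbounded risk. By Lemma 3.4, $\eta_B^*$ uniquely attains $\rho_B$ and equals $\eta_\epsilon$ for all $\epsilon\ge\epsilon_B$. If $\lambda_\epsilon=0$ for some $\epsilon<\epsilon_B$, then $\eta_\epsilon$ would also attain $\rho_B$. This would force $\nu_\epsilon=\nu^*$, whose mass is too large. So $\lambda_\epsilon>0$ below $\epsilon_B$, which proves part 2.

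By (3), $r(\cdot,\eta_B^*)$ is a Gaussian convolution of a bounded function, so it is real analytic. It is radial, equals $B$ on the support of $\nu^*$, and equals $B-\mathcal I(\delta_0+\nu^*)<B$ at the origin. The radii in the support therefore have no finite accumulation point. They are unbounded, since a bounded denoiser has unbounded risk. This proves part 3 and shows that $\rho_B<1$.

Finally, a least favorable distribution at $\epsilon>\epsilon_B$ would have Bayes rule $\eta_B^*$. It would then equal $(1-\epsilon_B)(\delta_0+\nu^*)$, whose coordinate-wise Bayes risk is $M_{\rm MM}(\epsilon_B,B)<M_{\rm MM}(\epsilon,B)$. This contradiction proves part 4. ∎

## 4 The Critical Sparsity, and the Distance to the Diagonal

Define the doubled James Stein denoiser
$$\eta_{\rm DJS}(y)=\Big(1-\frac{2(B-2)}{\|y\|^2}\Big)_+y .$$
Its classical minimaxity is due to Baranchik (1970), and it is the rule suggested by Berger's surrogate problem. Enlarging the James Stein constant to lower the risk at zero is also the idea behind the block thresholding of Cai (1999).

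**Theorem 4.1.** *As $B\to\infty$, both $\log\rho_B$ and $\log\epsilon_B$ equal*
$$-\frac B2\log\frac e2-(1+o(1))\sqrt{\tfrac38B\log B}.\tag{7}$$
*For every $B\ge20$, with $p_B=2(2/e)^{B/2-1}/\sqrt{\pi(B-2)}$,*
$$\rho_B\le\frac{r(0,\eta_{\rm DJS})}B\le\frac{16\,p_B}{B(B-2)},\qquad\epsilon_B\le\frac{3B+86}{B-8-\sqrt{2B}}\;p_B.\tag{8}$$

**Remark 4.2.** At $B=50$, the James Stein curve lies about $0.022\,(1-\epsilon)$ above the diagonal. By (8), the curves of $\eta_{\rm DJS}$ and of the minimax denoiser lie within $7\times10^{-7}$ of it, and $\epsilon_{50}<8\times10^{-4}$.

We use two facts about $Q$. First, its density has logarithmic derivative at most $-1/4$ on $[2B-4,\infty)$. So for $T\ge2B-4$, the probability $\mathbb P(Q>T)$ is at most four times the density at $T$, and
$$\mathbb E[Q-T\mid Q>T]\le4,\qquad\mathbb E[(Q-T)^2\mid Q>T]\le32.\tag{9}$$
Second, Stirling's formula gives $\mathbb P(Q>2B-4)\le p_B$ and, for $0\le u=O(\sqrt{B\log B})$,
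$$\log\mathbb P(Q>2B+u)=-\frac B2\log\frac e2-\frac u4+O(\log B).\tag{10}$$

The next lemma bounds $\epsilon_B$ using any denoiser whose risk stays sufficiently below $B$.

**Lemma 4.3.** *Let $B\ge20$ and $T\ge2B-4$. Suppose that*
$$r(\theta,\tilde\eta)\le B-4\,\mathbb P(\|\theta+z\|^2\le T)\quad\text{for all }\theta.\tag{11}$$
*Then*
$$B(B-8-\sqrt{2B})\,\epsilon_B\le(T+4-B)\big(2T\,r(0,\tilde\eta)+5\,\mathbb E(Q-T)_+\big)+\mathbb E[(Q-B)(2Q-B);Q>T].$$

*Proof.* Fix $\epsilon<\epsilon_B$ and work under the prior $\mu$ of Lemma 3.7, with $\pi_0=\delta_0$. Since $B\ge20$, (6) gives $\epsilon\le3/4$.

Let $K=\operatorname{Tr}\operatorname{Cov}(\theta\mid y)=V+B-\|g\|^2$. Then $D=V+K-B$. As $\mathbb EV=0$, the lower bound in (6) becomes
$$B(B-4)\epsilon\le\mathbb E\Phi,\qquad\Phi=V^2+VK-U^2.\tag{12}$$
We split this expectation according to the event $\Omega=\{\|y\|^2\le T\}$.

*On $\Omega$.* By (4) and the Bayes property, $B|\nu|\le\int r(\theta,\eta_\pi)\,d\pi\le\int r(\theta,\tilde\eta)\,d\pi$. With (11) this gives
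$$\mathbb P(\theta\ne0,\ \Omega)\le r(0,\tilde\eta)/4 .$$
We have $V^2-U^2\le2V(V-U)$ and $V-U=-\mathbb E[\langle\theta,z\rangle\mid y]$. Also $0\le K\le\mathbb E[\|\theta\|^2\mid y]$. Hence
$$\Phi\le|V|\;\mathbb E\big[2\|\theta\|\|z\|+\|\theta\|^2\,\big|\,y\big].$$
Since $f\ge\phi/4$,
$$\mathbb E[e^{\|z\|^2/2}\mid y]=\phi(0)/f(y)\le4e^{\|y\|^2/2}.$$
Jensen gives $V+B\le\|y\|^2+4$, so $|V|\le T+4-B$ on $\Omega$. On $\Omega$ we also have $\|\theta\|\le\|z\|+\sqrt T$, and so
$$2\|\theta\|\|z\|+\|\theta\|^2\le(5\|z\|^2+3T)1_{\theta\ne0}\le8T\,1_{\theta\ne0}+5(\|z\|^2-T)_+ .$$
Thus $\mathbb E[\Phi;\Omega]$ is at most the first term in the claimed bound.

*Off $\Omega$.* Let $\Psi(x)=2(x-B)^2+B|x-B|$. From $0\le K\le V+B$ and Jensen,
$$\Phi\le2V^2+B|V|\le\mathbb E[\Psi(\|z\|^2)\mid y].$$
Separating $\theta\ne0$ from $\theta=0$ gives
$$\mathbb E[\Phi;\Omega^c]\le\epsilon\,(4B+B\sqrt{2B})+\mathbb E[\Psi(Q);Q>T].$$
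For $x>B$, $\Psi(x)=(x-B)(2x-B)$. Insert both bounds in (12) and let $\epsilon\uparrow\epsilon_B$. ∎

The second term of (7) comes from a discontinuous rule, of the preliminary test type studied by Sclove, Morris and Radhakrishnan (1972).

**Lemma 4.4.** *Fix $\gamma\in(0,1)$ and let $T=2B+\sqrt{6\gamma B\log B}$. For large $B$, the denoiser $\tilde\eta(y)=\eta_{\rm JS}(y)1\{\|y\|^2>T\}$ satisfies (11).*

*Proof.* Fix $\theta$ and put
$$a=\|\theta\|^2,\qquad p=\mathbb P(\|y\|^2>T),\qquad\ell=\Big\|z-\frac{B-2}{\|y\|^2}\,y\Big\|^2 .$$
Then $r(\theta,\tilde\eta)=a(1-p)+\mathbb E[\ell;\|y\|^2>T]$.

Suppose $a>12B$. The James Stein risk formula and Jensen give
$$\mathbb E\ell=B-(B-2)^2\,\mathbb E\|y\|^{-2}\le B-\frac{(B-2)^2}{a+B}.$$
For large $B$ we have $T\le3B\le a/4$, so projecting $y$ on $\theta$ gives $1-p\le e^{-a/8}$. Then (11) holds because $(a+4)(a+B)e^{-a/8}\le(B-2)^2$.

Suppose $a\le12B$. All estimates below are uniform on this range. Outside an event of probability $O(e^{-cB^{1/3}})$, both $|\|z\|^2-B|$ and $|\langle\theta,z\rangle|$ are at most $B^{2/3}$. In that case
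$$\ell=B-\frac{B^2}{a+B}+O(B^{2/3})\le\frac{13}{14}B.$$
The exceptional event contributes $o(1)$, since $\ell\le2\|z\|^2+B$ when $\|y\|^2>T$. Therefore
$$r(\theta,\tilde\eta)-B\le(a-B)(1-p)-Bp/14+o(1).$$
It suffices to show that the right side tends to $-\infty$. There are three cases.

- If $a\le B-\sqrt B$, it is at most $-\sqrt B+o(1)$.
- If $a\ge B+\sqrt B\log B$, Chebyshev's inequality gives $p\to1$, because $\|y\|^2$ has mean $a+B$ and variance at most $50B$. The right side is then $-B/14+o(B)$.
- Between these values, $p$ is at least its value at $a=B-\sqrt B$. There we may take $\theta$ with equal coordinates, so that $\|y\|^2$ is an iid sum with mean $2B-\sqrt B$ and variance $(6+o(1))B$. Berry–Esseen gives $p\ge B^{-\gamma/2+o(1)}-O(B^{-1/2})$. Since $\gamma<1$, the term $Bp/14$ dominates $\sqrt B\log B$. ∎

No classically minimax rule can postpone its response much beyond this threshold.

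**Lemma 4.5.** *There is $T=2B+(1+o(1))\sqrt{6B\log B}$ such that every classically minimax $\eta$ has $r(0,\eta)\ge\mathbb P(Q>T)/32$.*

*Proof.* Let $\theta$ be uniform on the sphere $\|\theta\|^2=a:=B+\sqrt B$. Put
$$x=\log(4\sqrt B),\qquad T=B+a+2\sqrt{(B+2a)x}+2x.$$
The noncentral chi-square bound of Birgé (2001, Lemma 8.1) states that $\mathbb P(\|y\|^2>T)\le e^{-x}$. Since $2\langle\theta,\eta\rangle-\|\eta\|^2\le a$ and $\bar r(\eta)=B$,
$$\sqrt B\le\mathbb E\big[2\langle\theta,\eta(y)\rangle-\|\eta(y)\|^2\big]\le ae^{-x}+2\sqrt a\;\mathbb E[\|\eta(y)\|;\|y\|^2\le T].$$
Using $a\le2B$ and Cauchy–Schwarz, we get $\mathbb E[\|\eta(y)\|^2;\|y\|^2\le T]\ge1/32$.

The density of $y$ relative to $\phi$ is $e^{-a/2}\,\mathbb E\cosh(\theta_1\|y\|)$, with the expectation over $\theta$ alone. This increases with $\|y\|$ and integrates to one against $\phi$. It is therefore at most $1/\mathbb P(Q>T)$ on $\{\|y\|^2\le T\}$. A change of measure proves the claim. ∎

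*Proof of Theorem 4.1.* Take $T=2B-4$. For $\eta_{\rm DJS}$, the integrand in (3) is $0$ when $\|y\|^2>T$, and is $\|y\|^2-2B\le-4$ otherwise. So (11) holds. By (9),
$$r(0,\eta_{\rm DJS})=\mathbb E\frac{(Q-T)_+^2}{Q}\le\frac{32p_B}T,\qquad \mathbb E[(Q-B)(2Q-B);Q>T]\le(3B^2+32)p_B .$$
The right side in Lemma 4.3 is then at most $(3B^2+84B+32)p_B$. This proves (8).

Next take $T$ and $\tilde\eta$ from Lemma 4.4. Then $r(0,\tilde\eta)\le\mathbb E[Q;Q>T]$. By Lemma 4.3 and (9), both $\rho_B$ and $\epsilon_B$ are at most $B^{O(1)}\mathbb P(Q>T)$. Apply (10) and let $\gamma\uparrow1$ to obtain the upper bounds in (7).

Lemma 4.5 and (10) give the lower bound for $\rho_B$. For $\epsilon_B$, consider BlockSoft Thresholding $(1-2\sqrt B/\|y\|)_+y$, whose risk is at most $9B$ everywhere. Comparing it with the Bayes rule for $\delta_0+\nu^*$ gives
$$B\rho_B+B|\nu^*|\le\mathbb E[Q;Q>4B]+9B|\nu^*|.$$
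The Chernoff bound and (9) give $\mathbb E[Q;Q>4B]\le(4B+4)e^{-B(3-\log4)/2}=o(\rho_B)$. Hence $\epsilon_B=(1-\epsilon_B)|\nu^*|\ge\rho_B/10$ for large $B$. ∎

## 5 Tracking the Optimal Phase Transition

We now return to $Y=AX$ and the general algorithm considered by Dey and Donoho.

**Algorithm 1.** Given denoisers $\eta^1,\eta^2,\dots$ acting row-wise, start from $X^0=0$ and $R^{-1}=0$, and iterate
$$R^t=Y-AX^t+\tfrac1\delta R^{t-1}J^t,\qquad H^{t+1}=X^t+A^\top R^t,\qquad X^{t+1}=\eta^{t+1}(H^{t+1}).$$
Here $J^t$ is the transposed Jacobian of $\eta^t$, averaged over the rows of $H^t$.

**Assumption 1.** $A$ has iid $N(0,1/n)$ entries, $n/N\to\delta$, and $B$ is fixed.

**Assumption 2.** The empirical distribution of the rows of $X$ converges weakly to some $\mu\in\mathcal F(\epsilon,B)$ with $\mu\ne\delta_0$. All moments of $\mu$ are finite, and the empirical moments converge to them.

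**Assumption 3.** The denoisers are Lipschitz.

For fixed denoisers, State Evolution (Javanmard and Montanari, 2013; see also Dey and Donoho) says the following. Let $\theta\sim\mu$, and define
$$\Sigma_0=\mathbb E\theta\theta^\top,\qquad h_t=\theta+(\Sigma_t/\delta)^{1/2}z,\qquad\Sigma_{t+1}=\mathbb E\big[(\eta^{t+1}(h_t)-\theta)(\eta^{t+1}(h_t)-\theta)^\top\big].$$
Then, almost surely as $N\to\infty$, the empirical law of the rows of $H^{t+1}$ converges to the law of $h_t$, and
$$\tfrac1N(X^t-X)^\top(X^t-X)\to\Sigma_t,\qquad S^t:=\tfrac1n(R^t)^\top R^t\to\Sigma_t/\delta .$$
As in SteinSense, *running the algorithm with $\eta$* means taking $\eta^{t+1}(h)=(S^t)^{1/2}\eta((S^t)^{-1/2}h)$.

**Theorem 5.1.** *Suppose Assumptions 1–3 hold.*

1. *Let $\mu$ be invariant under permutations and sign changes of the coordinates. Run the algorithm with $\eta=\eta_\epsilon$, or with $\eta=\eta_{\rm DJS}$ if $B\ge3$. If $\delta>M(\epsilon,B\mid\eta)$, then*
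$$\lim_{t\to\infty}\lim_{N\to\infty}\tfrac1{NB}\|X^t-X\|_F^2=0 .$$
2. *If $\delta<M_{\rm MM}(\epsilon,B)$, there is a compactly supported, orthogonally invariant $\mu\in\mathcal F(\epsilon,B)$ with the following property. For every sequence of denoisers, even one chosen with knowledge of $\mu$,*
$$\inf_t\lim_{N\to\infty}\tfrac1{NB}\|X^t-X\|_F^2>0 .$$

**Remark 5.2.** Over the symmetric exchangeable signals covered by the theorems of Dey and Donoho, the best worst-case phase transition of Algorithm 1 is thus $M_{\rm MM}$. For $B\ge5$, running it with $\eta_B^*$ attains this optimum at every $\epsilon\ge\epsilon_B$. The proof follows Donoho, Johnstone and Montanari (2013), with a matrix comparison in part 2.

*Proof.* For part 1, first replace $S^t$ by $\Sigma_t/\delta$. By equivariance and induction, $\Sigma_t$ commutes with all signed permutations. So $\Sigma_t=\sigma_t^2I_B$, and $\sigma_t>0$ because $\mu$ is not a point mass. Scale invariance of $\mathcal F(\epsilon,B)$ gives
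$$\sigma_{t+1}^2\le\sigma_t^2\,M(\epsilon,B\mid\eta)/\delta,$$
so $\sigma_t\to0$.

Using $S^t$ instead changes each iterate by $o(\sqrt N)$ in Frobenius norm. To see this by induction, note that near a positive definite $S$, the map $S^{1/2}\eta(S^{-1/2}h)$ has increments at most $C(\|h-h'\|+(1+\|h\|)\|S-S'\|)$. Its Jacobian in $h$ is bounded and almost everywhere continuous. Since $h_t$ has a density, the two versions of $J^{t+1}$ have the same limit.

For part 2, let $m=\epsilon/(1-\epsilon)$ and
$$\mu_L=(1-\epsilon)\big(\delta_0+\nu_\epsilon+(m-|\nu_\epsilon|)\,\mathcal N_B(0,LI_B)\big).$$
By Lemma 3.4 and subadditivity of $\mathcal I$, its coordinate-wise Bayes risk is at least $M_{\rm MM}(\epsilon,B)-1/(1+L)$. This exceeds $\delta$ for large $L$. Now move the mass outside a large ball to the origin. The Bayes rules converge pointwise as the ball grows. By Fatou's lemma, we obtain a compactly supported, orthogonally invariant $\mu\in\mathcal F(\epsilon,B)$ with
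$$\mathbb E\operatorname{Cov}(\theta\mid\theta+z)=\beta I_B,\qquad\beta>\delta .$$
We have $\Sigma_0\succeq\beta I_B$. If $\Sigma_t\succeq\beta I_B$, then $\Sigma_t/\delta\succeq I_B$, so $h_t$ can be generated from $\theta+z$ by adding independent noise. Any estimate based on $h_t$ then has risk matrix at least $\beta I_B$. By induction, $\Sigma_t\succeq\beta I_B$ for all $t$. ∎

## 6 Conclusion

A single denoiser can be exactly minimax over a range of sparsities precisely when $B\ge5$. That range omits only an exponentially short interval near zero. On it, the optimal phase transition is a straight line exponentially close to the diagonal. We have no closed form for $\eta_B^*$, but replacing $B-2$ by $2(B-2)$ in SteinSense already attains the optimal exponential rate.

The Compressed Sensing statements concern Algorithm 1 with $B$ fixed and $N\to\infty$, and we have not run experiments at finite $N$. Our bounds on $\epsilon_B$ are weak for small $B$: condition (1) gives only $\epsilon_5\le0.996$. Computing $\epsilon_B$ and $\eta_B^*$ in that range is a natural next step.
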